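# Partial Optimal Transport on the Circle: A Short Proof of the $O(N\log N)$ Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolouri's PAWC algorithm solves partial $W_1$ transport between $N$ equally weighted atoms on a circle, for every transported mass, in $O(N\log N)$ time and $O(N)$ memory. It also finds one cut of the circle that is optimal for all masses. The known correctness proof moves each greedy step to the line, using augmenting paths, a common-cut lemma for weighted medians, and the structure theory of the line problem. We show that all three can be dropped. The greedy solution is certified by a bounded $1$-Lipschitz potential, and the smallest candidate marginal tells us how far to raise that potential at each step. One chain of inequalities and one induction then give optimality, and the cut is a gap on which no flow is ever placed. The proof covers the unmodified algorithm under any tie-breaking and quotes no result on transport, matchings or flows. The structural theorems behind the original argument follow as corollaries.

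## 1 Introduction

Partial optimal transport moves a prescribed amount of mass between two measures and ignores the rest. Since a good amount is seldom known beforehand, one wants the whole *profile* $k\mapsto C_k^\circ$, where $C_k^\circ$ is the least cost of $k$ disjoint source–target pairs. For the distance cost on the line, the PAWL algorithm of Chapel & Tavenard (2025) computes the profile in $O(N\log N)$ time. Kolouri (2026) reached the same bound on the circle with PAWC. Both algorithms repeatedly add the two neighbouring unmatched atoms whose inclusion is cheapest.

On the circle, this rule is much shorter than its justification. Kolouri first obtains nested optima from the successive-shortest-path theorem. A case analysis of weighted medians then gives a cut that serves two consecutive optima. At that cut he applies a strengthened form of the PAWL neighbour theorem, which rests on a chain decomposition and an exchange argument. A second family of cuts, supplied by a free-gap invariant, is needed to compare the remaining candidates with the optimal one.

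All of this describes what the *next optimum* looks like. To verify the algorithm, it suffices to have a lower bound that meets the cost of the *current output*. Such a bound can be maintained directly on the circle.

**Contributions.** We give a new proof of the main theorem of Kolouri (2026, Theorem 5), including the simultaneous cut (his Theorem 4). Two lemmas replace the structure theory: a certificate implies optimality (Lemma 1), and a greedy step preserves certificates (Lemma 2). The algorithm and its data structures are unchanged, and we verify them for completeness (Section 4). His nested-extension, cyclic-neighbour and greedy-choice theorems are not used, but are recovered afterwards (Corollary 1).

## 2 Background

### 2.1 Partial transport on the circle

Place $n\ge1$ sources and $m\ge1$ targets on $\mathbb R/L\mathbb Z$, and put $N=n+m$ and $K=\min(n,m)$.

**Assumption 1 (Setting).** The atoms occupy distinct positions and have a common mass $w$. Transport is charged by the geodesic distance $d$.

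All costs and heap keys are proportional to $w$, so we take $w=1$. For $s\in[0,K]$, let

$$
\mathrm{PW}_\circ(s)=\min_{\pi\ge0}\Big\{\sum_{x,y}\pi_{xy}\,d(x,y)\;:\;\sum_y\pi_{xy}\le1,\ \ \sum_x\pi_{xy}\le1,\ \ \sum_{x,y}\pi_{xy}=s\Big\},
$$

where $x$ runs over sources and $y$ over targets, and let $C_k^\circ=\mathrm{PW}_\circ(k)$. The *active set* of a matching is the set of atoms it covers. An active set is *optimal* if it comes from a $k$-pair matching of cost $C_k^\circ$.

List the atoms clockwise as $z_1<\dots<z_N<z_1+L$, with sign $\sigma_i=+1$ at sources and $\sigma_i=-1$ at targets. Extend by $z_{i+N}=z_i+L$ and $\sigma_{i+N}=\sigma_i$. *Gap* $i$ joins atom $i$ to atom $i+1$ and has length $\ell_i=z_{i+1}-z_i$. Indices that agree modulo $N$ name the same atom or gap.

Cutting in a gap $\theta$ unwraps the circle onto a line. Let $C^{\rm line}_{k,\theta}$ be the least cost of a $k$-pair matching on that line. Unwrapping shortens no distance, so $C_k^\circ\le C^{\rm line}_{k,\theta}$.

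A set $P$ of atoms is *balanced* if its signs sum to zero. On a line, its *sorted matching* pairs the $j$th source with the $j$th target, and we write $c(P)$ for the cost. If $a$ sources and $b$ targets of $P$ precede a gap, exactly $|a-b|$ pairs cross that gap. Hence

$$
c(P)=\sum_i\ell_i\,\Big|\sum_{j\in P,\ j\le i}\sigma_j\Big|, \tag{1}
$$

where $i$ runs over the gaps of the line.

### 2.2 Earlier algorithms and proofs

The prescribed-mass problem was studied by Caffarelli & McCann (2010) and Figalli (2010). Phatak et al. (2023) compute the profile for general costs; Bai et al. (2023) give a primal–dual solver on the line for a fixed penalty; and Angrick et al. (2026) treat the costs $|x-y|^p$ on the line in near-linear time, justifying the greedy step by augmenting paths. On the circle, Karp & Li (1975) solve the assignment problem, while Delon et al. (2010) and Rabin et al. (2011) treat balanced transport. The only earlier proof we know for the circular profile algorithm is that of Kolouri (2026).

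Our ingredients are classical. Recording a matching by its flow across gaps goes back to Karp & Li (1975); see also Treleaven et al. (2013). Bounded Lipschitz functions are the usual Kantorovich–Rubinstein dual variables when mass may be discarded (Piccoli & Rossi, 2016). Raising the dual variables of all unmatched sources together is the idea of the Hungarian method (Kuhn, 1955; Ahuja et al., 1993). Cells, marginals, prefix tables and free gaps come from PAWL and PAWC. What we add is an explicit dual update, made separately in each cell, that follows the greedy algorithm.

**Why the circle causes no difficulty.** The Lipschitz condition can be checked one gap at a time, and it then controls both routes around the circle. A lower bound built from a Lipschitz function therefore holds for every cut and every circulation.

## 3 Structure of the greedy solution

### 3.1 Certificates: one lower bound for all cuts

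Let $A$ consist of $k$ sources and $k$ targets. Call its atoms *active* and the others *inactive*.

**Definition 1 (Certificate).** A certificate for $A$ consists of an integer *flow* $f_i$ on each gap, a real *potential* $\varphi_i$ at each atom, and a *level* $\lambda$. Writing $\Delta_i=\varphi_i-\varphi_{i+1}$, we require:

- **(F) Flow.** $f_i-f_{i-1}=\sigma_i$ if atom $i$ is active, and $f_{i-1}=f_i=0$ if it is inactive.
- **(S) Slope.** $|\Delta_i|\le\ell_i$ and $f_i\Delta_i=\ell_i|f_i|$ on every gap.
- **(B) Bounds.** $0\le\varphi\le\lambda$, with $\varphi=\lambda$ at inactive sources and $\varphi=0$ at inactive targets.

Its *cost* is $\|f\|=\sum_{i=1}^N\ell_i|f_i|$.

Viewing $\varphi$ as a height, mass runs downhill at slope one. Unused sources sit at the top and unused targets at the bottom.

**Lemma 1 (Certificates imply optimality; proved in Appendix B).** *Let $(f,\varphi,\lambda)$ certify $A$, and let $\theta$ be a gap with $f_\theta=0$. Then*

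$$\|f\|=C_k^\circ=C^{\rm line}_{k,\theta},$$

*and the sorted matching of $A$ after cutting at $\theta$ is optimal on the circle.*

### 3.2 Raising the potential: one update per greedy step

A *cell* $[u,v]$ is the clockwise arc from an inactive atom $u$ to the next inactive atom $v$. We index it with $1\le u\le N$ and $u<v\le u+N$, so its gaps are $u,\dots,v-1$. While some atom is inactive, the cells partition the gaps.

Suppose $A$ has a certificate. On a cell, (F) gives

$$
f_i=\sigma_{u+1}+\dots+\sigma_i\quad(u\le i<v),\qquad f_{v-1}=0, \tag{2}
$$

so the interior of every cell is balanced. A cell is a *candidate* if $\sigma_u=-\sigma_v$. Candidates exist whenever $k<K$, because both signs then occur among the inactive atoms. The *marginal* of a candidate is

$$
\mathfrak m([u,v]):=c(\{u,\dots,v\})-c(\{u+1,\dots,v-1\})=\sum_{i=u}^{v-1}\ell_i\big(|f_i+\sigma_u|-|f_i|\big), \tag{3}
$$

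where the equality follows from (1) and (2).

**Lemma 2 (Greedy steps preserve certificates; proved in Appendix B).** *Let $(f,\varphi,\lambda)$ certify $A$, and let $\mathcal C^\star$ be any candidate of least marginal $\mathfrak m^\star$. Add its two endpoints to $A$. The resulting set has a certificate $(f',\varphi',\lambda')$ with*

$$\lambda'=\mathfrak m^\star,\qquad \|f'\|=\|f\|+\mathfrak m^\star,\qquad f'=f\ \text{ outside }\mathcal C^\star .$$

## 4 The PAWC algorithm: all masses and one cut in $O(N\log N)$

PAWC reads marginals from a table. For $0\le t\le2N$, set

$$R_t=\sum_{i=1}^t\sigma_i,\qquad S_t=\sum_{i=1}^t\sigma_iz_i .$$

Let $t^-$ be the largest index in $[0,t)$ with $R_{t^-}=R_t$. Put $Q_t=Q_{t^-}+|S_t-S_{t^-}|$ if $t^-$ exists, and $Q_t=0$ otherwise.

**Lemma 3 (The PAWL–PAWC table formula; proved in Appendix C).** *If $A$ has a certificate, each of its candidates satisfies*

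$$\mathfrak m([u,v])=(Q_v-Q_{u-1})-(Q_{v-1}-Q_u). \tag{4}$$

**Algorithm 1** (PAWC; Kolouri, 2026).

1. Sort the atoms and tabulate $Q$. Keep the inactive atoms, initially all of them, in a cyclic doubly linked list. Each initial cell stores its only gap.
2. Put the candidates in a min-heap with keys (4), and set $C_0=0$.
3. For $k=1,\dots,K$:
   - Pop entries until one is a current candidate $[u,v]$. Select it, give $u$ and $v$ rank $k$, and let $C_k$ be $C_{k-1}$ plus its key.
   - If $u,v$ were the last two inactive atoms, let $\theta^\star$ be the gap stored by the other cell.
   - Otherwise unlink $u,v$, which merges three cells $[p,u],[u,v],[v,q]$ into $[p,q]$. The new cell keeps the gap stored by $[p,u]$ or by $[v,q]$. Push it if it is a candidate.
4. If $\theta^\star$ is still unset, take the gap stored by any remaining cell. Return $C_0,\dots,C_K$, the ranks and $\theta^\star$.

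Let $A_k$ be the set of atoms of rank at most $k$. These sets are nested by construction.

**Theorem 1 (Correctness, simultaneous cut and complexity; proved in Appendix C).** *Under Assumption 1, and however ties are broken, Algorithm 1 returns*

$$C_k=C_k^\circ=C^{\rm line}_{k,\theta^\star}\qquad\text{for all }k=0,\dots,K.$$

*Each $A_k$ is optimal, and its sorted matching after cutting at $\theta^\star$ is an optimal plan. The algorithm takes $O(N\log N)$ time and $O(N)$ memory.*

The certificates also describe optima that the algorithm does not visit. Parts (a) and (b) below contain Theorems 1–3 of Kolouri (2026).

**Corollary 1 (Arbitrary optima and masses; proved in Appendix D).** *Let $k<K$, and let $A$ be any optimal active set with $k$ pairs.*

*(a) The least marginal of a candidate of $A$ equals $C^\circ_{k+1}-C^\circ_k$. Adding the endpoints of any minimiser gives an optimal active set.*

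*(b) If $A\cup\{x,y\}$ is optimal with $k+1$ pairs, then $x$ and $y$ are cyclically consecutive among the atoms outside $A$.*

*(c) $\mathrm{PW}_\circ$ is affine on $[k,k+1]$, where it is attained by mixing optimal matchings with $k$ and $k+1$ pairs.*

## 5 Discussion

The potential belongs to the analysis and is never computed. The cut plays no part in the greedy induction, and serves only to turn flows into sorted matchings.

The proof of Theorem 1 never uses $\ell_i>0$. It therefore also covers coincident atoms, listed in any fixed order with gaps of length zero between them. Two restrictions of the original theorem remain. Equal masses make the flow integral and let each step exhaust both endpoints. The distance cost makes the objective a sum over gaps, so the argument does not address $d^p$ for $p>1$.

## Appendix overview

Appendix A shows the certificates on one instance. Appendix B proves Lemmas 1 and 2, which carry the optimality argument. Appendix C checks the data structures and concludes Theorem 1. Appendix D proves Corollary 1, on which the theorem does not depend.

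## A A worked example

We use the instance of Kolouri (2026, Appendix A). Here $L=12$, and the atoms $x_1,y_1,x_2,x_3,y_2,y_3,x_4,y_4$ lie at $0.4,\,1.6,\,4.1,\,4.5,\,5.0,\,5.4,\,8.0,\,11.4$. Thus

$$\ell=(1.2,\ 2.5,\ 0.4,\ 0.5,\ 0.4,\ 2.6,\ 3.4,\ 1.0).$$

| $k$ | selected cell | $\lambda$ | flow $f$ | potential $\varphi$ | cost |
|---|---|---|---|---|---|
| 1 | $[x_3,y_2]$ | 0.5 | (0, 0, 0, 1, 0, 0, 0, 0) | (0.5, 0, 0.5, 0.5, 0, 0, 0.5, 0) | 0.5 |
| 2 | $[y_4,x_1]$ | 1.0 | (0, 0, 0, 1, 0, 0, 0, −1) | (1, 0, 1, 0.6, 0.1, 0, 1, 0) | 1.5 |
| 3 | $[x_2,y_3]$ | 1.3 | (0, 0, 1, 2, 1, 0, 0, −1) | (1, 0, 1.3, 0.9, 0.4, 0, 1.3, 0) | 2.8 |
| 4 | $[x_4,y_1]$ | 3.6 | (1, 0, 1, 2, 1, 0, 1, 0) | (1.2, 0, 2.3, 1.9, 1.4, 1, 3.6, 0.2) | 6.4 |

Before the last step the level is $1.3$, and the two candidates have marginals $3.6$ and $3.8$. They can absorb further potential drops of $2.3$ and $2.5$. Raising $x_4$ by $2.3$ exhausts the first, and the new unit of flow goes through it. Gaps 2 and 6 never carry flow, so either is a simultaneous cut.

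## B Certificates and the greedy step

**Proof of Lemma 1.** Summing $|\Delta_i|\le\ell_i$ along a shortest arc gives $\varphi_x-\varphi_y\le d(x,y)$. Every feasible plan $\pi$ of mass $s$ therefore satisfies

$$
\begin{aligned}
\sum_{x,y}\pi_{xy}\,d(x,y)
&\ \ge\ \sum_{x,y}\pi_{xy}\big[\lambda-(\lambda-\varphi_x)-\varphi_y\big]\\
&\ \ge\ \lambda s-\sum_x(\lambda-\varphi_x)-\sum_y\varphi_y\\
&\ =\ \lambda(s-k)+\sum_{i\in A}\sigma_i\varphi_i
\ =\ \lambda(s-k)+\|f\|.
\end{aligned}\tag{5}
$$

The second and third steps use (B): the terms $\lambda-\varphi_x$ and $\varphi_y$ are nonnegative, and they vanish at inactive atoms. The last step is summation by parts around the circle, using (F) and (S):

$$\sum_{i\in A}\sigma_i\varphi_i=\sum_{i=1}^N(f_i-f_{i-1})\varphi_i=\sum_{i=1}^Nf_i\Delta_i=\|f\|.$$

Taking $s=k$ gives $\|f\|\le C_k^\circ$.

Now cut at $\theta$. Since $f_\theta=0$, condition (F) says that $f_i$ is the sum of the signs of the active atoms preceding gap $i$. So $c(A)=\|f\|$ by (1), and

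$$\|f\|\le C_k^\circ\le C^{\rm line}_{k,\theta}\le c(A)=\|f\|.$$

The geodesic cost of the sorted matching is at most $c(A)$, so that matching is optimal. ∎

**Proof of Lemma 2.** Within any candidate $[u,v]$, write $\varepsilon=\sigma_u$.

*Slack.* For a gap $i$ of a candidate, let $c_i$ be its term in (3). Since $f_i$ is an integer,

$$c_i=\ell_i\big(|f_i+\varepsilon|-|f_i|\big)=\begin{cases}\ \ \,\ell_i,&\varepsilon f_i\ge0,\\-\ell_i,&\varepsilon f_i\le-1.\end{cases}$$

Define the *slack* $r_i=c_i-\varepsilon\Delta_i$. By (S), $r_i\ge0$, and $r_i=0$ whenever $f_i\ne0$. By (B), the terms $\varepsilon\Delta_i$ of a candidate $\mathcal C=[u,v]$ sum to $\varepsilon(\varphi_u-\varphi_v)=\lambda$. Hence

$$\sum_{i\in\mathcal C}r_i=\mathfrak m(\mathcal C)-\lambda .$$

So $\delta:=\mathfrak m^\star-\lambda$ is nonnegative, and every candidate has total slack at least $\delta$. In each candidate, choose numbers $0\le t_i\le r_i$ with sum $\delta$. On $\mathcal C^\star$ this forces $t_i=r_i$.

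*Raising the potential.* Let $\psi$ equal $\delta$ at inactive sources and $0$ at inactive targets. Extend it as a constant across each non-candidate cell, and by $\psi_i-\psi_{i+1}=\varepsilon t_i$ across each candidate. This agrees with the endpoint values because the $t_i$ sum to $\delta$. As $\psi$ is monotone on every cell, $0\le\psi\le\delta$. Therefore

$$\varphi'=\varphi+\psi,\qquad\lambda'=\lambda+\delta=\mathfrak m^\star$$

satisfy (B) for $A$, and hence for the enlarged set.

The new drop $\Delta_i'$ can differ from $\Delta_i$ only on a gap of a candidate with $f_i=0$. On such a gap,

$$-\ell_i\le\varepsilon\Delta_i\le\varepsilon\Delta_i'\le c_i=\ell_i .$$

So (S) holds for $f$ and $\varphi'$.

*Adding the flow.* Put $f_i'=f_i+\varepsilon$ on the gaps of $\mathcal C^\star=[u,v]$, and $f_i'=f_i$ elsewhere. This creates the jumps $\sigma_u$ at $u$ and $\sigma_v$ at $v$. It changes no other jump, and no gap next to an atom that stays inactive. Thus (F) holds for $A\cup\{u,v\}$.

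On $\mathcal C^\star$ we have $\varepsilon\Delta_i'=c_i$. In both cases of the formula for $c_i$,

$$f_i'\Delta_i'=(\varepsilon f_i+1)\,c_i=\ell_i|f_i'|,$$

so (S) holds for $f'$ and $\varphi'$. Finally, $\|f'\|-\|f\|=\mathfrak m^\star$ by (3). ∎

## C Table lookups, correctness and complexity

**Proof of Lemma 3.** We claim that if $0\le a\le b\le 2N$ and $R_a=R_b$, then

$$Q_b-Q_a=\sum_{a<i<b}\ell_i\,|R_i-R_a|. \tag{6}$$

Both sides vanish for $a=b$, and both add up over successive visits of $R$ to the value $R_a$. So we may assume $a=b^-$. As $R$ moves in steps of $\pm1$, the difference $R_i-R_a$ then has constant sign for $a<i<b$. Summation by parts gives

$$S_b-S_a=-\sum_{a<i<b}\ell_i(R_i-R_a),$$

and taking absolute values proves (6).

On a candidate $[u,v]$, equation (2) gives $f_i=R_i-R_u$ and $f_i+\sigma_u=R_i-R_{u-1}$. It also gives $R_{v-1}=R_u$, whence $R_v=R_{u-1}$. Apply (6) to $(a,b)=(u-1,v)$ and to $(a,b)=(u,v-1)$, and subtract. Since $f_u=f_{v-1}=0$, the result is the sum in (3). ∎

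**Proof of Theorem 1.**

*Certificates.* We show by induction that $A_k$ has a certificate of cost $C_k$ whose flow vanishes outside the cells selected so far. For $A_0=\varnothing$, take $f=0$, $\varphi=0$ and $\lambda=0$.

Suppose the claim holds for some $k<K$. A candidate enters the heap when it is created, and is discarded only after it has ceased to be a cell. So all current candidates are in the heap, and by Lemma 3 their keys are their marginals. The algorithm therefore selects a candidate of least marginal, and Lemma 2 gives the claim for $k+1$.

*The cut.* Every current cell stores one of its own gaps that lies in no cell selected so far. This is true initially. It persists because current cells share no gaps, and the gap stored by the selected cell is never kept. In both ways of setting $\theta^\star$, it is taken from an unselected cell, so it lies in no selected cell.

Thus all $K+1$ flows vanish on $\theta^\star$. Lemma 1, applied to each $A_k$ with $\theta=\theta^\star$, proves every optimality claim.

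*Complexity.* Sorting takes $O(N\log N)$ time. The tables take $O(N)$, using an array that records the latest index at which $R$ took each value in $[-2N,2N]$. At most $N+K$ entries are pushed, and each is popped at most once, at $O(\log N)$ per operation. The remaining work is $O(1)$ per push or pop. All structures have size $O(N)$. ∎

## D Arbitrary optima and arbitrary masses

**Proof of Corollary 1.** We first show that every optimal active set has a certificate. Let $M$ be an optimal matching with $k\le K$ pairs and active set $A$. Let $(f,\varphi,\lambda)$ be the certificate of $A_k$ constructed above.

For the plan $M$, both inequalities in (5) are equalities. Equality in the second says that $\varphi$ and $\lambda$ satisfy (B) for $A$. Equality in the first says that $\varphi_x-\varphi_y=d(x,y)$ for each pair of $M$.

Send one unit from source to target along a shortest arc for each pair, and let $g$ be the net clockwise flow. Along each such arc, $\varphi$ falls by the full length $\ell_i>0$ of every gap crossed. This gives (S) for $g$. It also shows that an atom strictly inside one of these arcs has $0<\varphi<\lambda$, and so belongs to $A$. Hence no arc touches an atom outside $A$, and $g$ satisfies (F). Thus $(g,\varphi,\lambda)$ certifies $A$. Its cost is $C_k^\circ$, because no gap is crossed in both directions.

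(a) Apply Lemma 2 to this certificate and any minimiser $[u,v]$. Gap $v$ lies outside that cell and $g_v=0$, so the new flow also vanishes there. By Lemma 1, $A\cup\{u,v\}$ is optimal and $C^\circ_{k+1}=C^\circ_k+\mathfrak m([u,v])$.

(b) Both $A$ and $A\cup\{x,y\}$ have certificates, so by (2) all their cells have balanced interiors. Suppose $x$ and $y$ are not consecutive outside $A$. The interior of the cell of $A\cup\{x,y\}$ containing $x$ then consists of $x$ and the interiors of two cells of $A$. Its signs sum to $\pm1$, a contradiction.

(c) The certificate of $A_{k+1}$ has level $\lambda=C^\circ_{k+1}-C^\circ_k$. So (5) gives

$$\mathrm{PW}_\circ(s)\ge C^\circ_{k+1}+\lambda(s-k-1)=(k+1-s)\,C^\circ_k+(s-k)\,C^\circ_{k+1}.$$

For $s\in[k,k+1]$, mix optimal matchings with $k$ and $k+1$ pairs, using weights $k+1-s$ and $s-k$. This is a feasible plan of mass $s$ that attains the bound. ∎
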